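\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bmu}{\bar\mu}

\begin{document}

\title{\Large\bf Sparse Recovery in $\ell_p$ beyond Mutual Incoherence for Gaussian Designs with Unknown Covariance: Minimax Rates and a Planted Clique Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~We study the recovery of an $s$-sparse signal in $\R^n$ from $m\gtrsim s\log n$ noisy Gaussian measurements whose covariance is well conditioned but unknown. We assume $s\le n^\gamma$ for a fixed $\gamma<1/2$ and a known noise level $\sigma$. Put $\lambda=\sigma\sqrt{\log n}$, and let $\bmu=\sqrt{(\log n)/m}$ be the coherence scale. For $2\le p\le\infty$ we prove that the minimax $\ell_p$ error is of order $\lambda(s^{1/p}+s\bmu)$, and that a constrained $\ell_1$ minimization attains it. In polynomial time one can attain $\lambda s^{1/p}(1+s\bmu)^{1-2/p}$. Under the planted clique conjecture, and for $s$ and $n$ growing as powers of $m$, this second rate cannot be improved by any power of $m$. Hence the oracle rate $\lambda s^{1/p}$ needs about $s^{2-2/p}\log n$ measurements, while under the conjecture efficient recovery needs $s^{2-o(1)}$ of them for every $p>2$, as mutual incoherence does. The results extend to all symmetric norms. Under a planted submatrix conjecture they also give the optimal trade-off between error and subexponential running time.

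\section{Introduction}\label{s1}
\hskip\parindent

In imaging, genetics and many other fields, a signal $x\in\R^n$ with few significant entries has to be reconstructed from measurements
\begin{align}\label{model}
b=Ax+z,\qquad z\sim\Nor(0,\sigma^2I_m),
\end{align}
where $A\in\R^{m\times n}$ has columns of roughly unit length. We take $\sigma$ to be known and write $\lambda=\sigma\sqrt{\log n}$. A standard method is the constrained $\ell_1$ minimization
\begin{align}\label{l1}
\min_{y\in\R^n}\|y\|_1~~\text{subject to}~~b-Ay\in\mathcal{B},
\end{align}
in which the set $\mathcal{B}$ is chosen to contain the noise with high probability. The Dantzig selector \cite{CT2007} is an example. One of the oldest conditions for the success of such methods goes back to Donoho and Huo \cite{DH2001}.

\begin{definition}
The coherence $\mu(A)$ is the largest absolute inner product between two distinct $\ell_2$-normalized columns of $A$. The mutual incoherence property (MIP) of order $s$ asks that $s\mu(A)$ be at most a small constant.
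\end{definition}

Under MIP, Cai, Wang and Xu \cite{CWX2010} proved an $\ell_2$ oracle inequality for the Dantzig selector. Li and Chen \cite{LC2018}, whose paper is our starting point, studied the Lasso, minimax lower bounds and non-sparse signals, and related MIP to the robust null space property. They also noted that MIP forces $m\gtrsim s^2$.

For the $\ell_2$ error this cost is unnecessary, since $m\gtrsim s\log n$ random measurements are enough \cite{CT2007,BRT2009,RWY2010}. But MIP gives more than an $\ell_2$ bound. Lounici \cite{L2008} showed that under MIP every coordinate of the error is $O(\lambda)$. Thus the error cannot pile up on a few coordinates, and
\begin{align}\label{oracle}
\|\hat x-x\|_p\lesssim\lambda s^{1/p}
\end{align}
for all $1\le p\le\infty$. Up to the factor $\sqrt{\log n}$, this is the error of an oracle that knows the support. We ask how many measurements (\ref{oracle}) really needs when $p>2$, and what error is possible with fewer. We work in the usual random design model.

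\begin{definition}\label{defmodel}
The rows of $A$ are independent $\Nor(0,\Sigma/m)$ vectors, independent of $z$. A pair $(\Sigma,x)$ is admissible if $\frac12I\preceq\Sigma\preceq2I$ and $\|x\|_0\le s$. An estimator may use $A,b,s,\sigma$, but not $\Sigma$. It attains error $r$ in a given norm if its error is at most $r$ with probability at least $3/4$ for every admissible pair.
\end{definition}

We write
$$
\bmu=\sqrt{(\log n)/m},
$$
which is the order of the coherence of a standard Gaussian matrix. For $p\le2$ the rate (\ref{oracle}) is attained efficiently and is essentially optimal \cite{BRT2009,YZ2010,RWY2011}. For $p=\infty$, debiasing \cite{ZZ2014,JM2014} gives the error $\lambda(1+s\bmu)$, and lower bounds of order $\lambda s\bmu$ for one coordinate appear in \cite{RSZZ2015,CG2017}. For $2<p<\infty$, Ye and Zhang \cite{YZ2010} obtained (\ref{oracle}) under $\ell_p$ invertibility conditions, which well-conditioning does not imply. Without further conditions, the best bound we know of interpolates between $p=2$ and $p=\infty$:
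\begin{align}\label{comprate}
\lambda s^{1/p}(1+s\bmu)^{1-2/p}.
\end{align}

We show that (\ref{comprate}) is not the minimax rate. If $s\le n^\gamma$ with $\gamma<1/2$ and $m\gtrsim s\log n$, then the minimax rate for $p\ge2$ is
\begin{align}\label{statrate}
\lambda\big(s^{1/p}+s\bmu\big).
\end{align}
We also show that, under the planted clique conjecture and for $s,n$ growing as powers of $m$, no polynomial-time estimator improves on (\ref{comprate}) by a power of $m$. The two rates differ by a power of $m$ whenever $2<p<\infty$ and $s=m^a$ with $1/2<a<1$. For example, if $p=4$ and $s=m^{2/3}$, they are $\sigma m^{1/6}$ and $\sigma m^{1/4}$ up to logarithms.

The computational lower bounds for sparse prediction in \cite{ZWJ2014,BDT2024} rely on ill-conditioned designs. Closer to our setting, Xie and Huang \cite{XH2026} gave evidence of a barrier for testing general linear functionals, based on low-degree polynomials and sparse canonical correlation analysis. Our barrier concerns estimation of the signal itself and follows from the standard planted clique conjecture. Its hard instances have $\Sigma\to I$ in operator norm.

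The remaining sections are arranged as follows. Section \ref{s2} constructs sets $\mathcal{B}_d$, $d=1,2,\ldots$, for which (\ref{l1}) has $n^{O(d)}$ constraints, and bounds the error in every symmetric norm, for sparse and for approximately sparse signals. Section \ref{s3} proves matching lower bounds in the model of Definition \ref{defmodel}. These are unconditional for arbitrary estimators and conditional for estimators with bounded running time. Section \ref{s4} specializes to $\ell_p$ and compares the results with MIP. Section \ref{s5} concludes.

We write $h_{\max(s)}$ for the vector that keeps the $s$ largest entries of $h$ in magnitude, and $h_{-\max(s)}=h-h_{\max(s)}$. The indicator vector of $S$ is $\chi_S$. A norm $\|\cdot\|_E$ on $\R^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the entries. For a given $s\le n$ and for $t\ge1$, put
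\begin{align*}
\varphi(k)&=\|\chi_{\{1,\ldots,k\}}\|_E,\qquad
L=\max\{\|u\|_E:\|u\|_0\le s,\ \|u\|_2\le1\},\\
M(t)&=\max\{\|u\|_E:\|u\|_0\le s,\ \|u\|_2\le\sqrt s,\ \|u\|_\infty\le t\}.
\end{align*}
Then $\varphi(k)$ is nondecreasing and $\varphi(k)/k$ is nonincreasing. Also $M(1)=\varphi(s)$ and $M(ct)\le cM(t)$ for $c\ge1$. Our rates are
\begin{align}\label{rates}
R_d=\lambda\Big(M\big(1+s\bmu/\sqrt d\big)+s\bmu L\Big),\qquad
R_\infty=\lambda\big(\varphi(s)+s\bmu L\big).
\end{align}

\section{Stable Recovery}\label{s2}
\hskip\parindent

Subsection \ref{s2.1} treats a fixed matrix. Subsection \ref{s2.2} applies the result to Gaussian measurements.

\subsection{Stable Recovery for a Fixed Matrix}\label{s2.1}
\hskip\parindent

Assume that the columns of $A$ have $\ell_2$ norm at most $2$ and that, for some $\tau\ge1$ and $\nu>0$,
\begin{align}\label{RN}
\|h\|_2\le\tau\|Ah\|_2+\nu\|h\|_1\qquad\text{for all }h\in\R^n.
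\end{align}
The $\ell_2$ robust null space property of order $s_0$ with constants $(\rho,\tau)$, as in \cite{FR2013,LC2018}, gives (\ref{RN}) with $\nu=(1+\rho)/\sqrt{s_0}$, because $\|h_{-\max(s_0)}\|_2\le\|h\|_1/\sqrt{s_0}$.

The right side of (\ref{RN}) is the support function of the compact convex set $\{A^*v+w:\|v\|_2\le\tau,\ \|w\|_\infty\le\nu\}$. This set therefore contains the Euclidean unit ball. So for each $u\in\R^n$ there is a vector $v_u\in\R^m$ with
\begin{align}\label{cert}
\|A^*v_u-u\|_\infty\le\nu\|u\|_2,\qquad\|v_u\|_2\le\tau\|u\|_2 .
\end{align}
We take for $v_u$ the shortest solution of the first inequality, which is found by convex quadratic programming. For an integer $d\ge1$, let
\begin{align*}
\mathcal{U}_d&=\{u\in\mathbb{Z}^n:0<\|u\|_2^2\le d\},\\
\mathcal{B}_d&=\big\{w\in\R^m:\|A^*w\|_\infty\le4\lambda,\ \ |\langle v_u,w\rangle|\le2\tau\lambda\|u\|_2^2\ \text{ for all }u\in\mathcal{U}_d\big\}.
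\end{align*}
Let $\hat x^{(d)}$ be a solution of (\ref{l1}) with $\mathcal{B}=\mathcal{B}_d$, and put $\hat x^{(d)}=0$ if one of the programs is infeasible. Integer vectors satisfy $\|u\|_1\le\|u\|_2^2$, so $|\mathcal{U}_d|\le(2n+1)^d$. Hence $\hat x^{(d)}$ is computable in time $\mathrm{poly}(m)\,n^{O(d)}$.

For $d=1$, the $v_u$ are debiasing directions of the kind used in \cite{ZZ2014,JM2014}. Minimizing the $\ell_1$ norm under designed linear constraints on the residual is the polyhedral approach of Juditsky and Nemirovski \cite{JN2020,JN2026}. Our gain comes from the fact that the bias in (\ref{cert}) scales with $\|u\|_2$. Adding up coordinatewise directions would give $\|u\|_1$ instead.

\begin{theorem}\label{fixed}
Let $n\ge4$, let $A$ be as above, and let $1\le s\le n$ satisfy $16s\nu^2\le1$. Then $z\in\mathcal{B}_d$ with probability at least $1-4/n$. On this event, for every $x$ with
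\begin{align}\label{effective}
\sum_j\min\{1,|x(j)|/\lambda\}\le s
\end{align}
and every symmetric norm,
$$
\|\hat x^{(d)}-x\|_E\le C\lambda\Big(M\big(1+s\nu/\sqrt d\big)+s\nu L\Big),
$$
where $C$ depends only on $\tau$.
\end{theorem}

Condition (\ref{effective}) holds for all $s$-sparse signals, and it also allows signals with full support. The proof rests on the following rounding lemma.

\begin{lemma}\label{round}
Let $t_1>0$ and $t_2\ge0$. Suppose that $\langle u,h\rangle\le t_1\|u\|_2^2+t_2\|u\|_2$ for all $u\in\mathcal{U}_d$. Put $\Lambda=2t_1+2t_2/\sqrt d$, and let $\bar u\in\mathbb{Z}^n$ be obtained by rounding each entry of $h/\Lambda$ toward zero. Then
$$
\|h-\Lambda\bar u\|_\infty\le\Lambda,\qquad\|\Lambda\bar u\|_2\le2t_2 .
$$
\end{lemma}

\begin{proof}
The first bound is clear. Suppose that $u\in\mathcal{U}_d$ and that each $u(j)$ lies between $0$ and $\bar u(j)$. Then $\langle u,h\rangle\ge\Lambda\|u\|_2^2$, so $(\Lambda-t_1)\|u\|_2\le t_2$. Since $\Lambda-t_1>2t_2/\sqrt d$ and $\Lambda-t_1\ge\Lambda/2$, we get
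\begin{align}\label{two}
\|u\|_2<\sqrt d/2,\qquad\Lambda\|u\|_2\le2t_2 .
\end{align}
If $\|\bar u\|_2^2>d$, move $\bar u$ toward $0$ by one unit in one coordinate at a time, and stop at the first $u$ with $\|u\|_2^2\le d$. Then $\|u\|_2>\sqrt d-1\ge0$. So $u\in\mathcal{U}_d$ and $\|u\|_2\ge\max\{1,\sqrt d-1\}\ge\sqrt d/2$, which contradicts (\ref{two}). Hence either $\bar u=0$, or $\bar u\in\mathcal{U}_d$ and (\ref{two}) applies to $\bar u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
A standard normal $g$ satisfies $\mathbb{P}(|g|>t)\le e^{-t^2/2}$. So $\|A^*z\|_\infty>4\lambda$ has probability at most $1/n$. By (\ref{cert}), the constraint indexed by $u$ fails with probability at most $n^{-2\|u\|_2^2}$, and
$$
\sum_{u\in\mathbb{Z}^n\setminus\{0\}}n^{-2\|u\|_2^2}\le\Big(1+\frac{2}{n^2-1}\Big)^n-1\le\frac3n .
$$
This proves the first claim.

Now assume $z\in\mathcal{B}_d$ and set $h=\hat x^{(d)}-x$. Then $\|x+h\|_1\le\|x\|_1$ and $Ah\in2\mathcal{B}_d$. In particular $\|Ah\|_2^2\le8\lambda\|h\|_1$. Let $T=\{j:|x(j)|>\lambda\}$. By (\ref{effective}), $|T|\le s$ and $\|x_{T^c}\|_1\le s\lambda$. The cone inequality $\|h_{T^c}\|_1\le\|h_T\|_1+2\|x_{T^c}\|_1$ and (\ref{RN}) give
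$$
\|h\|_1\le2\sqrt s\|h\|_2+2s\lambda\le2\tau\sqrt{8s\lambda\|h\|_1}+\tfrac12\|h\|_1+2s\lambda .
$$
Solving this inequality and using (\ref{RN}) again, we obtain
\begin{align}\label{l1l2}
\|h\|_1\le C_1s\lambda,\qquad\|h\|_2\le C\sqrt s\,\lambda,
\end{align}
with $C_1=128\tau^2+8$. For $u\in\mathcal{U}_d$, (\ref{cert}) yields
$$
\langle u,h\rangle=\langle v_u,Ah\rangle+\langle u-A^*v_u,h\rangle\le4\tau\lambda\|u\|_2^2+C_1s\nu\lambda\|u\|_2 .
$$
Put $t=1+s\nu/\sqrt d$. By Lemma \ref{round}, $h=h'+h''$, where both parts are bounded entrywise by $|h|$ and
$$
\|h'\|_\infty\le C\lambda t,\qquad\|h''\|_2\le2C_1s\nu\lambda .
$$

The nonzero entries of $h''$ are at least $\lambda$ in magnitude, so $\|h''\|_0\le C_1s$. Splitting $h''$ into at most $C_1+1$ pieces that are $s$-sparse gives $\|h''\|_E\le C\lambda s\nu L$. Next, (\ref{l1l2}) and the definition of $M$ give $\|h'_{\max(s)}\|_E\le C\lambda M(t)$. Finally, $h'_{-\max(s)}$ has $\ell_\infty$ norm at most $C_1\lambda$ and $\ell_1$ norm at most $C_1s\lambda$. By the sparse representation of a polytope \cite{CZ2014}, it is a convex combination of $s$-sparse vectors with entries bounded by $C_1\lambda$. Its norm is thus at most $C_1\lambda\varphi(s)\le C_1\lambda M(t)$. Adding the three bounds proves the theorem.
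\end{proof}

\subsection{Stable Recovery for Gaussian Measurements}\label{s2.2}
\hskip\parindent

From now on $\hat x^{(d)}$ is defined with $\tau=6$ and $\nu=72\bmu$.

\begin{theorem}\label{upper}
There are absolute constants $c_0,c,C>0$ with the following property. Let $n\ge4$ and $s\log n\le c_0m$, and consider the model of Definition \ref{defmodel}. With probability at least $1-4/n-Ce^{-cm}$,
$$
\|\hat x^{(d)}-x\|_E\le CR_d
$$
for all symmetric norms and all $x$ satisfying (\ref{effective}). If $d\ge(s\bmu)^2$, then $R_d\le2R_\infty$.
\end{theorem}

\begin{proof}
By \cite[Theorem 1]{RWY2010}, with probability at least $1-Ce^{-cm}$,
$$
\|Ah\|_2\ge\tfrac14\|\Sigma^{1/2}h\|_2-9\big(\max_j\Sigma_{jj}\big)^{1/2}\bmu\|h\|_1\qquad\text{for all }h.
$$
This implies (\ref{RN}) with $\tau=6$ and $\nu=72\bmu$. All columns have norm at most $2$, except with probability $ne^{-m/8}\le e^{-m/16}$. For small $c_0$ we have $16s\nu^2\le1$, so Theorem \ref{fixed} applies conditionally on $A$. The last claim follows from $M(2)\le2\varphi(s)$.
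\end{proof}

\section{Lower Bounds}\label{s3}
\hskip\parindent

We show that $R_\infty$ cannot be improved by any estimator. We then show, conditionally, that $R_d$ cannot be improved by a power of $m$ in time $n^{O(d)}$. Both proofs use the following family of models.

\begin{lemma}\label{family}
Let $n=n_1+n_2$, $f\in\R^{n_1}$ and $v\in\R^{n_2}$, with $\|v\|_2=1$ and $|\alpha|,\|f\|_2\le1/4$. Let $Y\sim\Nor(0,(1-\alpha^2)^{-1}I_m)$, and let $Z\in\R^{m\times n_1}$ and $G\in\R^{m\times n_2}$ be standard Gaussian matrices, all three independent. Put
\begin{align}\label{W}
W=G+(\alpha Y+Zf)v^*,\qquad A=[Z,W]/\sqrt m,\qquad b=\sigma Y.
\end{align}
Then $(A,b)$ follows (\ref{model}) with independent $\Nor(0,\Sigma/m)$ rows and independent noise, where
$$
x=\sigma\sqrt m\,\alpha\,(-f,v),\qquad\tfrac12I\preceq\Sigma\preceq2I .
$$
\end{lemma}

\begin{proof}
The rows $(Y_i,Z_i,W_i)$ are independent and identically distributed centered Gaussian vectors. The vector $Z_i$ and the part of $W_i$ orthogonal to $v$ are independent of the pair formed by $Y_i$ and
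$$
\langle W_i,v\rangle-\langle Z_i,f\rangle=\alpha Y_i+\langle G_i,v\rangle .
$$
So, given $(Z_i,W_i)$, the variable $Y_i$ is normal with precision $(1-\alpha^2)+\alpha^2=1$ and mean $\alpha(\langle W_i,v\rangle-\langle Z_i,f\rangle)$. This is (\ref{model}). Regarding $f$ and $v$ as vectors in $\R^n$, we have
\begin{align}\label{Sigma}
\Sigma=(I+vf^*)(I+vf^*)^*+\frac{\alpha^2}{1-\alpha^2}vv^* .
\end{align}
Its eigenvalues lie in $[9/16,\ 25/16+1/15]$.
\end{proof}

\subsection{Arbitrary Estimators}\label{s3.1}

\begin{theorem}\label{lower}
For each $\gamma\in(0,1/2)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $s\le n^\gamma$ and $s\log n\le m$. For every symmetric norm and every estimator $\hat x$, some admissible pair satisfies
$$
\mathbb{P}\big(\|\hat x-x\|_E\ge cR_\infty\big)\ge1/3 .
$$
\end{theorem}

The second half of the proof adapts the one-coordinate arguments of \cite{RSZZ2015,CG2017} to a general direction and a known noise level.

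\begin{proof}
It is enough to treat the two terms of $R_\infty$ separately.

\textbf{The term $\lambda\varphi(s)$.} Take $\Sigma=I$. There is a family of $s$-subsets of $\{1,\ldots,n\}$ whose pairwise symmetric differences have size at least $s/2$ and whose cardinality is at least $\exp(c_1s\log(n/s))$, with $c_1$ absolute \cite[Lemma 4.10]{M2007}. The corresponding signals $c_2\lambda\chi_S$ are separated by at least $c_2\lambda\varphi(s)/2$. For each of them, the Kullback--Leibler divergence of the law of $(A,b)$ from its law under $x=0$ is $c_2^2s(\log n)/2$. Since $\log(n/s)\ge\frac12\log n$, Fano's inequality gives the claim for small $c_2$.

\textbf{The term $\lambda s\bmu L$.} If $s=1$ this is at most the first term, so let $s\ge2$. Put $n_1=\lceil s/2\rceil$, $n_2=n-n_1$ and $K=\lfloor s/2\rfloor$. Splitting a maximizer in the definition of $L$ into two parts gives a Euclidean unit vector $u\in\R^{n_1}$ with $\|(u,0)\|_E\ge L/2$. Apply Lemma \ref{family} with
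$$
\alpha^2=\frac{1-2\gamma}{12}\cdot\frac{K\log n}{m},\qquad f=\pm\alpha u,\qquad v=\chi_S/\sqrt K,
$$
where $S$ is a uniform $K$-subset of $\{1,\ldots,n_2\}$. All the resulting pairs are admissible. Let $P_\pm$ be the law of $(Y,Z,W)$ averaged over $S$, and let $P_0$ be the law of $(Y,Z,G)$.

Fix the sign, condition on $(Y,Z)$, and put $w=\alpha Y+Zf$. Its entries have variance at most $3\alpha^2$. So, except with probability $e^{-m/8}$,
$$
\|w\|_2^2\le6\alpha^2m=(1/2-\gamma)K\log n .
$$
Let $S'$ be an independent copy of $S$. The chi-square divergence $D$ of the conditional law of $W$ from the law of $G$ satisfies
$$
1+D=\mathbb{E}\,e^{\|w\|_2^2|S\cap S'|/K}\le\Big(1+\frac K{n_2}e^{\|w\|_2^2/K}\Big)^K\le\exp\big(2n^{\gamma-1/2}\big).
$$
Here the hypergeometric moment generating function was bounded by the binomial one \cite{H1963}. Since $m\ge\log n$, both $P_+$ and $P_-$ are within total variation distance $1/6$ of $P_0$ when $n_0$ is large. Every test between $P_+$ and $P_-$ therefore errs with probability at least $1/3$ under one of them.

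Under $P_\pm$, the first $n_1$ coordinates of $x$ equal $\mp\sigma\sqrt m\alpha^2u$. An estimate with error less than $\sigma\sqrt m\alpha^2L/2$ would determine the sign. Finally, $\sigma\sqrt m\alpha^2\ge\frac{1-2\gamma}{36}\lambda s\bmu$.
\end{proof}

\subsection{Estimators with Bounded Running Time}\label{s3.2}
\hskip\parindent

The result for polynomial time uses only the planted clique conjecture; see \cite{BR2013,MW2015,BBH2018}.

\begin{conjecture}[Planted clique]\label{PC}
Fix $0<\zeta<1/2$. Consider testing the random graph $G(N_0,1/2)$ against the same graph with a clique planted on a uniform set of $\lceil N_0^\zeta\rceil$ vertices. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $N_0$.
\end{conjecture}

For larger running times we use a quantitative Gaussian analogue. It says that the known subexponential algorithms have the best possible exponent. Evidence for this and for closely related models is given in \cite{DKWB2024,BWZ2023}.

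\begin{conjecture}[Planted submatrix]\label{PS}
Fix $0<2\xi'<2\xi<\zeta<1$ with $\zeta-\xi<1/2$. Take a symmetric $N_0\times N_0$ matrix with independent $\Nor(0,1)$ entries on and above the diagonal. Add $N_0^{-\xi}$ to the entries in $\mathcal{C}\times\mathcal{C}$, where $\mathcal{C}$ is a uniform set of $\lceil N_0^\zeta\rceil$ indices. No randomized algorithm with running time $\exp(N_0^{2\xi'})$ finds $\mathcal{C}$ with probability at least $1/2$ for all large $N_0$.
\end{conjecture}

As is customary, we describe the reductions with exact Gaussian samples. An estimator reads polynomially many bits of each input entry, and the reductions can be carried out to that precision; see \cite{MW2015} for this convention.

\begin{theorem}\label{hard}
Fix $0<a<1$, $a'>2a$, $\kappa\ge0$ and $\varepsilon>0$. Let
$$
s=\lfloor m^a\rfloor,\qquad n=\lfloor m^{a'}\rfloor,\qquad d=\lceil m^\kappa\rceil,
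$$
and choose any symmetric norm on $\R^n$ for each $m$.
\begin{itemize}
\item[(1)] If Conjecture \ref{PC} holds, no randomized polynomial-time estimator attains error $m^{-\varepsilon}R_1$ for all large $m$.
\item[(2)] If $\kappa>0$ and Conjecture \ref{PS} holds, no randomized estimator with running time $n^{O(d)}$ attains error $m^{-\varepsilon}R_d$ for all large $m$.
\end{itemize}
\end{theorem}

In Theorem \ref{lower}, the whole vector $f$ had length about $\sqrt{s/m}$, up to logarithms. Against polynomial-time estimators, many entries of $f$ can each have nearly this size. The cross-covariance $fv^*$ then looks like a planted clique. The next proposition makes this precise.

Related passages from a planted mean to a planted covariance appear in \cite{GMZ2017,BB2019}. Regressing one coordinate on the others is used in \cite{BPP2018,BDT2024}.

\begin{proposition}\label{reduction}
In the setting of Theorem \ref{hard}, suppose that an estimator attains error $m^{-\varepsilon}R_d$ for all large $m$. Then
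\begin{align}\label{exponents}
2a-\kappa>1,\qquad a\ge\kappa+\varepsilon .
\end{align}
Moreover, fix $0<\eta<\min\{\varepsilon/4,a'-2a\}$. Let $X=\theta\chi_U\chi_S^*+G_0$ be an $N\times N$ matrix with independent standard Gaussian noise $G_0$, where $\theta$ is known and
\begin{align}\label{params}
N\asymp\frac{s^2m^\eta}{d},\qquad\theta^2\asymp\frac1{dm^\eta},\qquad|U|,|S|\ge\frac s3,\qquad|U|+|S|\le s .
\end{align}
Assume that $U$ is uniform given $S$ and $|U|$. Then, with at most $N^{d+2}$ calls to the estimator and polynomial work per call, one can compute from $X$ a list of sets that contains $S$ with probability at least $3/4-o(1)$.
\end{proposition}

\begin{proof}
Throughout, $m$ is large.

\textbf{Step 1: Choice of a scale.} Put $t=1+s\bmu/\sqrt d$. Theorem \ref{lower}, with any $\gamma\in(a/a',1/2)$, gives $m^{-\varepsilon}R_d\ge cR_\infty$. Hence
\begin{align}\label{Mlarge}
M(t)\ge\tfrac c2m^\varepsilon\big(\varphi(s)+s\bmu L\big),\qquad R_d\le2\lambda M(t).
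\end{align}
Since $M(t)\le t\varphi(s)$, we get $s\bmu/\sqrt d\ge m^{\varepsilon/2}$. This gives $2a-\kappa>1$ and $t\le2s\bmu/\sqrt d$.

The $j$-th largest entry of a vector in the definition of $M(t)$ has magnitude at most $\min\{t,\sqrt{s/j}\}$. Splitting the sorted entries into dyadic blocks, we find $1\le k_0\le s$ with
\begin{align}\label{k0}
\varphi(k_0)\min\{t,\sqrt{s/k_0}\}\ge\frac{M(t)}{1+\log_2s}.
\end{align}
The left side is at most $2s\bmu\varphi(k_0)/\sqrt d$, and $L\ge\varphi(k_0)/\sqrt{k_0}$. Together with (\ref{Mlarge}), this shows
\begin{align}\label{k0large}
k_0\ge dm^\varepsilon .
\end{align}
Since $k_0\le s$, (\ref{exponents}) follows. In particular $s\le N$, and the choice of $\eta$ gives $2N\le n$.

\textbf{Step 2: Enumeration.} Let $G_0'$ be a fresh standard Gaussian matrix, and put $X'=(X+G_0')/\sqrt2$ and $X''=(X-G_0')/\sqrt2$, as in \cite{BBH2018}. Given $U$ and $S$, these are independent copies of the model with signal strength $\theta/\sqrt2$. We rename this strength $\theta$.

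The algorithm performs Steps 3 and 4 for every triple $(r,K,Q)$ with $r\le N$, $1\le K\le s$, $Q\subset\{1,\ldots,r\}$ and $|Q|=d$. We only need to analyze one triple. Let
$$
r=\lceil Nk_0/s\rceil,\qquad K=|S|,\qquad U_r=U\cap\{1,\ldots,r\}.
$$
The size of $U_r$ is hypergeometric with mean in $[k_0/3,\ 2k_0/3+1]$. By Chebyshev's inequality, it lies in $[0.3k_0,k_0]$ with probability $1-o(1)$. Condition on $S$ and on such a set $U$. Let $Q$ consist of the first $d$ elements of $U_r$, and put $U'=U_r\setminus Q$ and $k=|U'|$. By (\ref{k0large}), $k_0/4\le k\le k_0$.

\textbf{Step 3: Construction of the measurements.} Put $\alpha=\theta\sqrt{dK}/(8\sqrt m)$, which is $o(1)$. Draw $Y\sim\Nor(0,(1-\alpha^2)^{-1}I_m)$ and an independent standard Gaussian matrix $Z$ with columns $Z^{(i)}\in\R^m$, $i\in\{1,\ldots,r\}\setminus Q$. Let $B\in\R^{m\times r}$ have columns
$$
B^{(i)}=\frac{Y}{8\sqrt{md}}\quad(i\in Q),\qquad B^{(i)}=\frac{Z^{(i)}}{8\sqrt{m+r}}\quad(i\notin Q).
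$$
With probability $1-o(1)$ we have $\|Y\|_2\le2\sqrt m$ and $\|Z\|_{2\to2}\le4\sqrt{m+r}$, and then $\|B\|_{2\to2}\le3/4$. We abandon the triple if $\|B\|_{2\to2}>3/4$. Otherwise let $X'_r$ consist of the first $r$ rows of $X'$, draw a fresh standard Gaussian $G_1\in\R^{m\times N}$, and set
$$
W=BX'_r+(I-BB^*)^{1/2}G_1 .
$$
Given $(Y,Z)$, the columns of $W$ are independent Gaussian vectors with identity covariance. The conditional mean of $W$ is
$$
\theta B\chi_{U_r}\chi_S^*=(\alpha Y+Zf)v^*,\qquad v=\frac{\chi_S}{\sqrt K},\quad f=\frac{\theta\sqrt K}{8\sqrt{m+r}}\chi_{U'} .
$$
Here $\|f\|_2^2\le\theta^2sk_0/r\le\theta^2s^2/N=o(1)$. Append independent standard Gaussian columns to $W$ until $[Z,W]$ has $n$ columns, and define $(A,b)$ as in (\ref{W}).

By Lemma \ref{family}, the law of $(A,b)$ is within $o(1)$ in total variation of the model with signal $x=\sigma\sqrt m\alpha(-f,v)$. This pair is admissible, because $\|x\|_0=k+K\le s$. On the coordinates belonging to $Z$, the signal equals $-\Delta\chi_{U'}$, where
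$$
\Delta=\frac{\sigma\theta^2K\sqrt d}{64\sqrt{m+r}} .
$$
By (\ref{params}) we have $r\lesssim sk_0m^\eta/d$, and so
$$
\Delta\gtrsim\sigma m^{-3\eta/2}\min\Big\{\frac{s}{\sqrt{md}},\sqrt{\frac s{k_0}}\Big\}
\ge\frac{\sigma m^{-3\eta/2}}{2\sqrt{\log n}}\min\Big\{t,\sqrt{\frac s{k_0}}\Big\}.
$$
Since $\varphi(k)\ge\varphi(k_0)/4$, it follows from (\ref{Mlarge}) and (\ref{k0}) that
\begin{align}\label{big}
\Delta\varphi(k)\ge m^{-2\eta}R_d\ge m^{-\varepsilon/2}R_d .
\end{align}

\textbf{Step 4: Decoding.} Run the estimator on $(A,b)$. Let $\hat U$ be the set of coordinates belonging to $Z$ at which $|\hat x(i)|\ge\Delta/2$. Let $e$ be the size of the symmetric difference of $\hat U$ and $U'$. By (\ref{big}), with probability at least $3/4-o(1)$,
$$
\frac\Delta2\min\Big\{1,\frac ek\Big\}\varphi(k)\le\frac\Delta2\varphi(e)\le\|\hat x-x\|_E\le m^{-\varepsilon/2}\Delta\varphi(k).
$$
On this event $e=o(k)$, so $|\hat U|\ge k/2$ and $|\hat U\cap U|\ge0.9|\hat U|$. We add to the list the set
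$$
\hat S=\Big\{j:\sum_{i\in\hat U}X''_{ij}\ge\theta|\hat U|/2\Big\}.
$$
The matrix $X''$ is independent of $\hat U$. So each column is misclassified with probability at most $\exp(-0.08\,\theta^2|\hat U|)$. By (\ref{k0large}), $\theta^2k\gtrsim m^{\varepsilon-\eta}$. A union bound over the $N$ columns shows that $\hat S=S$ with probability at least $3/4-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
In part (1) take $\kappa=0$, so that $d=1$. Suppose that the estimator exists. Choose $\eta$ as in Proposition \ref{reduction}, and define $\zeta$ and $\xi$ by
$$
\zeta=\frac{a}{2a-\kappa+\eta},\qquad2\xi=\frac{\kappa+\eta}{2a-\kappa+\eta}.
$$
By (\ref{exponents}), $2\xi<\zeta<1$. Also $\zeta-\xi<1/2$.

Given a large $N_0$, choose the least $m$ with $s=\lfloor m^a\rfloor=\lceil N_0^\zeta\rceil$. It exists because $a<1$. Put $\theta=N_0^{-\xi}$ and $N=\lfloor N_0/2\rfloor$. Take two fixed disjoint sets of $N$ indices as rows and columns, and let $U$ and $S$ be their intersections with the planted set $\mathcal{C}$. Then (\ref{params}) holds with probability $1-o(1)$, and $U$ is uniform given $S$ and $|U|$.

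(1) Here $\zeta<1/2$. We turn the $N\times N$ block of the adjacency matrix into a Gaussian matrix by the device of \cite{MW2015,BBH2018}. Let $g_\theta$ be the density of $\Nor(\theta,1)$. Replace each edge by an independent sample from $g_\theta$, and each non-edge by an independent sample from the density proportional to $(2g_0-g_\theta)_+$. Entries in $U\times S$ then have law $\Nor(\theta,1)$. The law of each other entry differs from $\Nor(0,1)$ in total variation by at most
$$
\int(g_\theta-2g_0)_+\le\mathbb{P}\Big(\Nor(\theta,1)>\frac{\log2}{\theta}+\frac\theta2\Big)\le e^{-c/\theta^2}=o(N^{-2}).
$$
So Proposition \ref{reduction} gives, in polynomial time, a list containing $S$ with probability at least $3/4-o(1)$. Declare that a clique was planted if some set in the list is a clique of size at least $s/3$ in the graph. The graph $G(N_0,1/2)$ contains such a clique with probability $o(1)$. The two error probabilities sum to at most $1/4+o(1)$, contrary to Conjecture \ref{PC}.

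(2) The $N\times N$ block already has the form required in Proposition \ref{reduction}. For each nonempty set $S'$ in the list, form the set of all rows of the full matrix whose average over $S'$ is at least $\theta/2$. Among the resulting sets of size $s$, output the one whose principal submatrix has the largest sum above the diagonal.

Note that $\theta^2s$ grows as a positive power of $N_0$. So, with probability $1-o(1)$, the choice $S'=S$ produces $\mathcal{C}$. An $s$-set that misses $i\ge1$ elements of $\mathcal{C}$ loses $q\ge i(s-1)/2$ planted pairs. Its sum is at least that of $\mathcal{C}$ with probability at most $e^{-\theta^2q/4}$, and there are at most $N_0^{2i}$ such sets. Hence $\mathcal{C}$ is the unique maximizer among all $s$-sets with probability $1-o(1)$.

The algorithm therefore finds $\mathcal{C}$ with probability at least $3/4-o(1)$. Its running time is $\exp(O(m^\kappa\log m))$. Since $N_0^{2\xi}\asymp m^{\kappa+\eta}$, this is at most $\exp(N_0^{2\xi'})$ for some $\xi'<\xi$, contrary to Conjecture \ref{PS}.
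\end{proof}

\section{Relationship to Mutual Incoherence Property}\label{s4}
\hskip\parindent

A standard Gaussian matrix satisfies MIP of order $s$ when $s\bmu$ is small, that is, when $m\gtrsim s^2\log n$. We now compare this with the number of measurements needed for the oracle rate (\ref{oracle}).

\begin{theorem}\label{lp}
Consider the $\ell_p$ error, $2\le p\le\infty$, in the model of Definition \ref{defmodel}. Fix $\gamma\in(0,1/2)$, and let $n\ge n_0(\gamma)$, $s\le n^\gamma$ and $s\log n\le c_0m$.
\begin{itemize}
\item[(1)] The smallest attainable error is $\lambda(s^{1/p}+s\bmu)$, up to constants depending only on $\gamma$. In particular, it is $O(\lambda s^{1/p})$ if and only if $m\gtrsim s^{2-2/p}\log n$.
\item[(2)] The polynomial-time estimator $\hat x^{(1)}$ attains error $C\lambda s^{1/p}(1+s\bmu)^{1-2/p}$. This is $O(\lambda s^{1/p})$ if $m\gtrsim s^2\log n$.
\item[(3)] Assume Conjecture \ref{PC}. Fix $p>2$, and let $s=\lfloor m^a\rfloor$ and $n=\lfloor m^{a'}\rfloor$ with $1/2<a<1$ and $a'>2a$. If $\beta<(a-1/2)(1-2/p)$, then no randomized polynomial-time estimator attains error $m^\beta\lambda s^{1/p}$ for all large $m$.
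\end{itemize}
\end{theorem}

\begin{proof}
For the $\ell_p$ norm with $p\ge2$ we have $\varphi(s)=s^{1/p}$ and $L=1$. So (1) follows from Theorems \ref{upper} and \ref{lower}.

Let $1\le t\le2\sqrt s$. The inequality $\|u\|_p\le\|u\|_2^{2/p}\|u\|_\infty^{1-2/p}$ gives $M(t)\le s^{1/p}t^{1-2/p}$. With $t_0=\min\{t,\sqrt s\}$, the vector with $\lfloor s/t_0^2\rfloor$ entries equal to $t_0$ gives $M(t)\ge\frac12s^{1/p}t^{1-2/p}$. Since $s\bmu\le\sqrt s$, we also have $s\bmu L\le M(1+s\bmu)$. Hence $R_1\asymp\lambda s^{1/p}(1+s\bmu)^{1-2/p}$. Now (2) follows from Theorem \ref{upper}, and (3) from Theorem \ref{hard}(1).
\end{proof}

\begin{remark}
For $1\le p\le2$, both $R_1$ and $R_\infty$ are of order $\lambda s^{1/p}$. Thus the exponent of $s$ in the number of measurements needed for (\ref{oracle}) grows continuously from $1$ to $2$ as $p$ goes from $2$ to $\infty$. For polynomial-time estimators, under Conjecture \ref{PC} and in the regime of Theorem \ref{lp}, it jumps from $1$ to $2$ as soon as $p$ exceeds $2$.
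\end{remark}

\begin{remark}
The hard matrices are very well behaved. In Step 3 of Proposition \ref{reduction}, $\alpha$ and $\|f\|_2$ tend to zero, so $\|\Sigma-I\|_{2\to2}\to0$ by (\ref{Sigma}). Theorem \ref{hard} is therefore not caused by poor conditioning. By (\ref{Sigma}) and $a>1/2$, the entries of $\Sigma-I$ are also $O(m^{-1/2})$. Standard Gaussian concentration then shows that, with probability $1-o(1)$, these matrices have coherence $O(\bmu)$. For any fixed $\delta>0$, they also have the restricted isometry property of order $c(\delta)m/\log n$ with constant $\delta$.
\end{remark}

\section{Conclusions and Discussion}\label{s5}
\hskip\parindent

We considered Gaussian measurements with unknown well-conditioned covariance, in the regime $s\le n^\gamma$, $\gamma<1/2$, and $m\gtrsim s\log n$. There the minimax error in every symmetric norm is of order $R_\infty$, and one constrained $\ell_1$ minimization attains it for all these norms at once (Theorems \ref{upper} and \ref{lower}). For $s$ and $n$ growing as powers of $m$, the planted clique conjecture implies that the first program of our family is optimal in polynomial time, up to factors smaller than any power of $m$. The planted submatrix conjecture implies the same for the programs with $d=\lceil m^\kappa\rceil$, each within its own running time (Theorem \ref{hard}). In particular, under the planted clique conjecture, the quadratic number of measurements required by MIP cannot be reduced by a power of $s$ for efficient recovery at the oracle rate in any $\ell_p$ norm with $p>2$ (Theorem \ref{lp}).

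Our lower bounds use that $\Sigma$ is unknown and that $n$ is polynomially larger than $s^2$. We have not determined the rates when $n\le s^2$, nor the exact logarithmic factors in the polynomial-time rate.

\end{document}
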